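\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pp}{\mathrm{p}}
\newcommand{\Transp}{\mathsf{T}}

\title{Observability of the structure and the motion of uncalibrated\\ hinge mechanisms from sparse inertial data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-and-play inertial motion tracking aims to work without magnetometers, without calibration and without a sensor on every segment. We determine when this is possible for tree-shaped mechanisms with hinge joints, no two of which share an axis on one segment. Sensors are rigidly attached to all end and branching segments, and possibly to others. Their measurements are noise-free but have unknown constant biases. The tree, its geometry and the mounting of the sensors are unknown, and the data are to be explained with no more hinges than the true mechanism has. Suppose that each chain between neighbouring sensors has at most five hinges and no three consecutive axes that are concurrent or parallel. We prove that a generic motion of any duration then determines the tree, all joint axes and the joint motion, up to one ambiguity: two adjacent uninstrumented links that satisfy Bennett's conditions can be exchanged. No motion resolves this ambiguity. If one of the chains violates the hypothesis, all motions near a generic configuration have infinitely many explanations. The main step is to show that such a chain is determined, up to these exchanges, by any open piece of its set of end poses.
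\end{abstract}

\section{Introduction}
Inertial measurement units (IMUs) are used to track human limbs, exoskeletons and robots. Since the magnetic field is unreliable in many of these applications, the relative heading of the sensors is often inferred from the joints that connect them. Kok, Eckhoff, Weygers and Seel~\cite{kok22} explained why this works. The relative orientation of two adjacent segments is observable whenever the specific force of the joint centre and its derivative are linearly independent.

That result presupposes an IMU on both segments, zero biases and a known position of each sensor relative to the joint. Users would like to attach a few sensors anywhere and start moving, and recent estimators are designed for this purpose~\cite{ring,four,li26}. With an uninstrumented segment and unknown geometry, however, there is a new way to fail. A \emph{different mechanism}, performing a \emph{different motion}, may produce exactly the same data. An estimator can then return wrong joint angles with zero residual, and a local rank test need not reveal this.

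In this work we characterise when this happens for tree-shaped hinge mechanisms, assuming rigid attachment, noise-free data with constant biases, no coaxial hinges on one segment, and IMUs on all end and branching segments. We call a serial chain \emph{regular} if it has at most five hinges, consecutive axes are distinct, and no three consecutive axes are concurrent or parallel. The contributions are as follows.
\begin{enumerate}
\item We show that a regular chain is determined, among all chains with as many hinges, by any open piece of its set of end poses, up to explicit exchanges of links known as Bennett flips (Theorem~\ref{th:chain}). No joint angle is measured, and the geometry need not be generic.
\item If the chains between neighbouring IMUs are regular, we show that the inertial data of a generic motion determine the tree, the axes and the joint motion up to these flips, among all trees with no more hinges (Theorem~\ref{th:main}(a)).
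\item We show that the flips cannot be detected by any motion, and that regularity is necessary for motions near a generic configuration (Theorem~\ref{th:main}(b) and (c)).
\end{enumerate}

\section{Related work}
\subsection{Sparse and calibration-free inertial motion tracking}
For one joint between two IMUs, axes and joint positions can be estimated from the data~\cite{seel12,laidig22,li26}, and the motions that identify a single hinge axis are studied in~\cite{nowka}. A recent survey is~\cite{review}. For sparse setups, Eckhoff et al.~\cite{eckhoff} proved an observability condition for a double hinge with known axes and bias-free gyroscopes. Bachhuber et al.\ assessed sparse setups empirically by training recurrent networks~\cite{rnno}, and later tracked a double hinge with unknown axis directions from two IMUs~\cite{four}. We are not aware of a global uniqueness theorem for sparse setups with unknown geometry and topology.

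\subsection{Overconstrained linkages and universal inputs}
Two chains with $n$ hinges and the same end poses form a closed linkage with $2n$ joints and mobility $n$. Our problem is therefore related to overconstrained linkages. The ambiguity that we find comes from Bennett's four-bar linkage~\cite{bennett}, and the term Bennett flip is taken from~\cite{kempe}. Pose sets of double hinges are studied in~\cite{rad}, and those of triple hinges satisfying Bennett's conditions in~\cite{mair}. The closest general result is due to Duarte Guerreiro, Li and Schicho~\cite{gls}. They classify loops with $k\geq6$ joints and mobility at least $k-4$, and give necessary conditions for mobility $k-5$. Five hinges lead to the latter case. We do not use these classifications.

Three ideas in our proofs have established origins. Studying a linkage at its complex points at infinity is the idea of bond theory~\cite{bonds}, and the computation in Lemma~\ref{lem:degree} is related to the quad polynomials of~\cite{quad}. Maps of tori that preserve the logarithmic volume form are a standard tool for cluster varieties~\cite{ghk}. The reduction from all motions to one generic motion is a version of Sussmann's universal input theorem~\cite{sussmann}.

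\section{Modelling}
\subsection{Modelling the mechanism and the measurements}
A \emph{mechanism} is a tree of $n+1$ rigid segments connected by $n\geq1$ hinges, with $N_S$ IMUs rigidly attached. Sensor $i$ has the pose $G_i=(R_i,p_i)\in SE(3)$ in the navigation frame, with $\dot R_i=R_i[\omega_i\times]$. It measures
\begin{equation}
y_{\mathrm a,i}=R_i^\Transp(\ddot p_i-g)+b_{\mathrm a,i},\qquad y_{\omega,i}=\omega_i+b_{\omega,i}
\label{eq:meas}
\end{equation}
on an open time interval $\mathcal I$, where $g$ is gravity and the biases are constant. All motions are smooth.

\begin{assumption}\label{as}
In the true mechanism, the IMUs are on distinct segments, every segment that does not have exactly two hinges carries an IMU, and no two hinges of one segment have the same axis.
\end{assumption}

The true mechanism then splits into \emph{sections}. These are the serial chains that join two IMUs and have no IMU in between. We describe a motion by $G_1$ and the joint angles $\theta$, and write
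\[
u=(\dot p_1,\omega_1,\dot\theta)\in\mathbb R^{n+6},\qquad J_N(t)=\big(\cos\theta,\sin\theta,u,\dot u,\dots,u^{(N)}\big)(t).
\]

\subsection{Modelling a single chain}
When a single chain is considered, $n$ denotes its number of hinges and $L_1,\dots,L_n$ its axes. We use Denavit--Hartenberg parameters. Link $j$ joins $L_j$ to $L_{j+1}$ and has length $a_j$ and twist angle $\alpha_j$. The offset $d_j$ is the signed distance along $L_j$ between the feet of the two common normals, and $d_1=d_n=0$. We orient the axes and normals so that each link is of one of three types:
\begin{equation}
\begin{array}{ll}
\text{skew:}& a_j>0,\quad 0<\alpha_j<\pi,\\
\text{intersecting:}& a_j=0,\quad 0<\alpha_j\leq\pi/2,\\
\text{parallel:}& a_j>0,\quad \alpha_j=0.
\end{array}
\label{eq:normal}
\end{equation}
For a parallel link $j$ we choose the common normal so that $d_j=0$. The orientation of $L_j$ determines that of $L_{j+1}$ unless $a_j=0$ and $\alpha_j=\pi/2$. Such a link is called a \emph{Cardan link}. For a non-parallel link we put $b_j=a_j/\sin\alpha_j\geq0$.

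We use the matrix form of dual quaternions. A pose is represented, up to sign, by a $2\times2$ matrix of determinant one over the dual numbers $\C[\varepsilon]$, $\varepsilon^2=0$. Rows and columns are indexed by the signs $+,-$. Let $z_j=e^{\ii\theta_j}$, $\hat\alpha_j=\alpha_j+\varepsilon a_j$ and
\[
Z(z)=\begin{pmatrix}z^{1/2}&0\\0&z^{-1/2}\end{pmatrix},\qquad
A(\alpha)=\begin{pmatrix}\cos\frac\alpha2&\ii\sin\frac\alpha2\\ \ii\sin\frac\alpha2&\cos\frac\alpha2\end{pmatrix}.
\]
With $Z_j=Z(z_j(1+\ii\varepsilon d_j))$ and $A_j=A(\hat\alpha_j)$, the relative pose of the two end sensors is
\begin{equation}
\varphi(z)=B\,Z_1A_1Z_2\cdots A_{n-1}Z_n\,B',
\label{eq:phi}
\end{equation}
where $B$ and $B'$ describe the mounting. The choice of square roots only affects the overall sign.

We let $z$ range over the complex torus $T=(\C^*)^n$, and call $z$ \emph{real} if all $|z_j|=1$. The \emph{pose variety} $W$ is the Zariski closure of $\varphi(T)$ in the complexification of $SE(3)$. It is irreducible.

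For a dual number $x=x^\pp+\varepsilon x^{\dd}$ with primal part $x^\pp\neq0$, put $\delta x=x^{\dd}/x^\pp$. Then $\delta(xy)=\delta x+\delta y$, and for non-parallel links
\begin{equation}
\delta (A_j)_{\sigma\tau}=\tfrac12(a_j\cot\alpha_j-\sigma\tau b_j),\qquad \delta (Z_j)_{\sigma\sigma}=\tfrac12\ii\sigma d_j .
\label{eq:delta}
\end{equation}

\subsection{Equivalent models}
An interior hinge $j$ of a chain is a \emph{Bennett joint} if links $j-1$ and $j$ are skew and
\begin{equation}
d_j=0,\qquad \frac{a_{j-1}}{\sin\alpha_{j-1}}=\frac{a_j}{\sin\alpha_j}.
\label{eq:bennett}
\end{equation}
Since $\delta\tan(\hat\alpha_j/2)=b_j$, the ratio $\kappa=\tan(\hat\alpha_{j-1}/2)/\tan(\hat\alpha_j/2)$ is then a positive real number. The matrix $K=A_{j-1}Z_jA_j$ has the off-diagonal entries
\begin{equation}
K_{+-}=c\,z_j^{-1/2}(z_j+\kappa),\qquad K_{-+}=c\,z_j^{-1/2}(\kappa z_j+1),
\label{eq:K}
\end{equation}
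with an invertible constant $c$. Hence $K=Z(1/r)K^\Transp Z(r)$ with $r=K_{-+}/K_{+-}$. Moreover, $K^\Transp=A_jZ_jA_{j-1}$. The pose~\eqref{eq:phi} is therefore unchanged if we exchange links $j-1$ and $j$ and substitute
\begin{equation}
z_{j-1}\mapsto z_{j-1}/r,\qquad z_{j+1}\mapsto z_{j+1}r,\qquad r=\frac{\kappa z_j+1}{z_j+\kappa}.
\label{eq:flip}
\end{equation}
This is the \emph{Bennett flip} at $j$. It maps real configurations diffeomorphically to real configurations. It preserves the first and the last axis, the offsets, the conventions~\eqref{eq:normal} and regularity. If $\alpha_{j-1}=\alpha_j$, it is the identity.

A \emph{twin} of a chain is the result of a finite, possibly empty, sequence of flips, with the motion transformed by~\eqref{eq:flip}. A twin of a mechanism is obtained by replacing each section by one of its twins.

\section{Observability analysis}
Since the mechanism is unknown, it has to be compared with all other mechanisms. Some limit on their complexity is needed, because idle hinges can always be added.

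\begin{definition}
An \emph{explanation} of the data is a mechanism with at most $n$ hinges, together with constant biases and a motion, that reproduces~\eqref{eq:meas} on $\mathcal I$. Its tree, geometry and sensor placement are arbitrary and need not satisfy Assumption~\ref{as}. Two explanations \emph{coincide at time $t$} if their trees can be identified, respecting the IMUs, so that all sensor poses and all hinge axes, seen from sensor~1, agree at time $t$. The mechanism is \emph{observable at time $t$} if every explanation coincides with the true one at time $t$.
\end{definition}

The axes and sensor poses determine the geometry, the mounting and the joint angles, apart from the conventional choice of a zero and a sign for each angle. Our main result is the following.

\begin{theorem}\label{th:main}
Let the true mechanism satisfy Assumption~\ref{as}.
\begin{enumerate}
\item[(a)] Suppose that all sections are regular. There are an integer $N$ and a polynomial function $o\not\equiv0$ of $J_N$, depending only on the mechanism, with the following property. If $o(J_N(t))\neq0$ at a time $t\in\mathcal I$, then every explanation coincides at time $t$ with a twin of the true mechanism. Moreover, it has the true relative sensor poses on all of $\mathcal I$, and it has the true biases unless all axes of the mechanism are parallel.
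\item[(b)] For every motion, every twin is an explanation. In the situation of (a), the mechanism is thus observable at time $t$ if and only if no section has a Bennett joint $j$ with $\alpha_{j-1}\neq\alpha_j$.
\item[(c)] Suppose that some section is not regular. Then every configuration outside a proper algebraic set has a neighbourhood such that every motion staying in it has infinitely many explanations, no two of which coincide.
\end{enumerate}
\end{theorem}

\begin{remark}
The condition in (a) holds with probability one for any random motion for which $J_N(t)$ has a density, however short $\mathcal I$ is. The number $n$ need not be known: by (a), it is the least number of hinges that explains the data.
\end{remark}

The proof has an inertial part, Proposition~\ref{prop:pose}, and a geometric part. The latter is the following theorem, which we prove in Section~\ref{sec:chain}.

\begin{theorem}\label{th:chain}
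Let $\varphi$ be the pose map of a regular chain and $\tilde\varphi$ that of an arbitrary chain with the same number of hinges. Suppose that $\tilde\varphi=\varphi\circ\psi$ on a connected open set of real configurations, where $\psi$ is an analytic map to real configurations whose Jacobian determinant is not identically zero. Then there is a sequence of flips, with combined substitution $\Phi$, such that $\Phi\circ\psi$ has the form $\theta_j=\pm\tilde\theta_j+\mathrm{const}$ for all $j$. In particular, the axes of the second chain at $\tilde\theta$ are those of the twin at $\Phi(\psi(\tilde\theta))$.
\end{theorem}

\subsection{Observability of the relative sensor poses}

\begin{proposition}\label{prop:pose}
Suppose that the pose variety of each section has dimension equal to its number of hinges and is not invariant under all translations. Then there are $N$ and a non-zero polynomial $o_1$ in $u,\dots,u^{(N)}$ such that, if $o_1\neq0$ at one time instant, every explanation has the true relative sensor poses on $\mathcal I$. It has the true biases unless all axes are parallel. Furthermore, $\tilde V=V$, where $V$ and $\tilde V$ are the complex Zariski closures of the sets of tuples $(G_i)_i$ attainable by the true and the explaining mechanism.
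\end{proposition}

\begin{proof}
\emph{Step 1: error dynamics.} We mark the quantities of the explanation by a tilde and define
\[
\Gamma_i=(Q_i,c_i)=\tilde G_iG_i^{-1},\quad e_i=\dot{\tilde p}_i-Q_i\dot p_i,\quad \beta_i=b_{\omega,i}-\tilde b_{\omega,i},\quad \gamma_i=b_{\mathrm a,i}-\tilde b_{\mathrm a,i}.
\]
Equality of the measurements gives
\begin{equation}
\dot Q_i=Q_i[R_i\beta_i\times],\qquad \dot c_i=e_i-\dot Q_ip_i,\qquad \dot e_i=Q_iR_i\gamma_i+(I-Q_i)g-\dot Q_i\dot p_i .
\label{eq:error}
\end{equation}
The variety $\tilde V$ is irreducible, has dimension at most $n+6$, and is parametrised by polynomials of bounded degree. It is therefore the common zero set of real polynomials of degree at most some $D$ that depends only on $n$ and $N_S$~\cite{heintz}.

Consider the system with input $u$, state
\[
x=\big(G_1,\cos\theta,\sin\theta,(\Gamma_i,e_i,\beta_i,\gamma_i)_i,F\big)
\]
and output $y=F((\Gamma_iG_i)_i)$. Here $F$ is a polynomial of degree at most $D$, whose coefficients are constant states. The system is polynomial and affine in $u$, and its solutions exist for all times. The derivatives of the output are polynomials $y^{(k)}=Y_k(x,u_0,u_1,\dots)$, where $u_l=u^{(l)}$. An explanation, together with any $F$ that vanishes on $\tilde V$, gives $y=0$ on $\mathcal I$.

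\emph{Step 2: one generic input suffices.} Call $x$ \emph{silent} if $Y_k(x,\cdot)\equiv0$ for all $k$. Suppose only that, for some fixed $u_0,\dots,u_N$, all $Y_k(x,u_0,\dots,u_N,\cdot)$ vanish identically. By analyticity, the output is zero for all polynomial inputs with these initial derivatives. Such inputs are dense in $L^1$ on compact intervals, so the output is zero for all inputs, forwards and backwards in time. Hence $x$ is silent, and so is every state on a trajectory through $x$.

Let $\mathcal B_N$ be the semialgebraic set of $(x,u_0,\dots,u_N)$ with $x$ not silent and $Y_0=\dots=Y_N=0$. Regard the $Y_k$ as polynomials in $u_{N+1},u_{N+2},\dots$. By Hilbert's basis theorem, there is $N'>N$ such that the coefficients of $Y_0,\dots,Y_{N'}$ generate the ideal of all their coefficients. By the previous paragraph, the fibre of $\mathcal B_{N'}$ over each point of $\mathcal B_N$ is then a proper algebraic set. Thus the codimension of $\mathcal B_N$ is unbounded in $N$.

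Once this codimension exceeds the dimension of the state space, the projection of $\mathcal B_N$ to $(u_0,\dots,u_N)$ lies in the zero set of a non-zero polynomial $o_1$. If $o_1\neq0$ at one instant, then $x(t)$ is silent for all $t\in\mathcal I$ and all $F$ of degree at most $D$ that vanish on $\tilde V$.

\emph{Step 3: fast motions.} Starting from $x(t)$, move $(G_1,\theta)$ along a fixed path to an arbitrary target in time $\eta$. By~\eqref{eq:error}, $Q_i$ changes by $O(\eta)$, $e_i$ stays bounded, and $c_i$ changes by $O(\eta)$. Letting $\eta\to0$ gives $\Gamma V\subseteq\tilde V$, where $\Gamma=(\Gamma_i(t))_i$. The variety $V$ is the product of one free pose and the pose varieties of the sections, so it has dimension $n+6$. Hence $\Gamma V=\tilde V$.

\emph{Step 4: symmetry.} The variety $\tilde V$ is invariant under a common displacement $h\in SE(3)$ of all sensors. So $V$ is invariant under $(\Gamma_i^{-1}h\Gamma_i)_i$. For a section between sensors $i$ and $i'$, this multiplies the relative pose $G_i^{-1}G_{i'}$ from the left by
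\[
G_i^{-1}k_hG_i,\qquad k_h=\Gamma_i^{-1}h^{-1}\Gamma_i\Gamma_{i'}^{-1}h\Gamma_{i'} .
\]
Since $G_i$ is arbitrary, $W$ is invariant under the normal subgroup generated by $k_h$. Every non-trivial normal subgroup of $SE(3)$ contains all translations, so $k_h=I$ for all $h$. Thus $\Gamma_i\Gamma_{i'}^{-1}$ is central, and hence the identity. All $\Gamma_i$ are therefore equal, which proves the claim on the relative poses and $\tilde V=V$.

The same argument applies to every state reachable from $x(t)$. By~\eqref{eq:error}, the vector $R_i\beta_i$ is then independent of $i$ in every configuration. There are IMUs on both sides of every hinge, so turning a hinge shows that this vector is parallel to its axis. Unless all axes are parallel, all $\beta_i$ vanish. Then $e_i=\dot c_i$ is independent of $i$, and hence so is $R_i\gamma_i$. In the same way, all $\gamma_i$ vanish.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
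\begin{proof}[Proof of (a)]
A regular section satisfies the dimension hypothesis of Proposition~\ref{prop:pose} by Lemma~\ref{lem:degree} below. To check the other hypothesis, extend it to five hinges by appending skew links. The extension has at least two non-parallel links, so its orientations form a three-dimensional set. If $W$ were invariant under all translations, the pose variety of the extension would be too, and would have dimension six. This is impossible, so Proposition~\ref{prop:pose} applies.

Let $o=o_1o_2$, where $o_2\not\equiv0$ is a polynomial in $\cos\theta,\sin\theta$ chosen as follows: where $o_2\neq0$, the map $\varphi$ of each section is an immersion and its value is a smooth point of $W$. Near the true pose at time $t$, each $\varphi$ then has a holomorphic inverse on $W$. This inverse commutes with complex conjugation, so it takes real poses to real configurations. Since $\tilde V=V$, we obtain an analytic map $\psi$ from the real configurations near $\tilde\theta(t)$ to those of the true mechanism. It preserves all relative sensor poses, satisfies $\psi(\tilde\theta(t))=\theta(t)$, and has rank $n$ generically.

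Consider a section with $n_c$ hinges, and the path between its two IMUs in the explaining tree. The pose map of this path has generic rank $n_c$, so the path has at least $n_c$ hinges. At a generic configuration, the screw of any hinge $e$ of the path can be completed to $n_c$ independent joint screws of the path. Lock the remaining hinges and apply Theorem~\ref{th:chain}. It follows that the axis of $e$ is an axis of a twin of the section.

Suppose that $e$ lies on the paths of two different sections. There are only countably many sequences of flips, so by analyticity some twin of the mechanism has two different hinges whose axes agree in all configurations. Every hinge between them must have this axis too, since turning it would otherwise separate them. Then two hinges of one segment share an axis. This contradicts Assumption~\ref{as}, which flips preserve.

The paths of different sections thus have no hinge in common. As there are at most $n$ hinges, each path has exactly $n_c$ of them, and the paths cover the explaining tree. Mapping each section onto its path is bijective on hinges and surjective on the $n+1$ segments, so it identifies the trees. Theorem~\ref{th:chain}, applied to each section, completes the proof.
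\end{proof}

\begin{proof}[Proof of (b) and (c)]
A twin has the same sensor poses at all times, and hence gives the same data. The twist angle~\eqref{eq:normal} of a skew link is determined by its two axes. A flip with $\alpha_{j-1}\neq\alpha_j$ therefore gives a different explanation, while all other flips are the identity. This proves (b).

For (c), take a configuration at which the pose map of the non-regular section has maximal rank. If its joint screws are dependent, the constant rank theorem shows that all nearby poses of the section can be reached with one suitable hinge locked. This idle hinge can be placed anywhere.

If the screws are independent and there are six of them, every small change of the geometry can be compensated by the joint angles, by the implicit function theorem.

In the remaining case, three consecutive axes with independent screws are concurrent or parallel. Their angles are local coordinates on the group of rotations about a point or the group of planar motions. This stays true when the middle axis is moved slightly while remaining concurrent or parallel with the others.
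\end{proof}

\section{Identifiability of a chain from its end poses}\label{sec:chain}
We now prove Theorem~\ref{th:chain}. Throughout this section the first chain is regular, and without loss of generality $B=B'=I$. We write $w_k=e^{\ii\tilde\theta_k}$ for the variables of the second chain. We first show that $\psi$ has at most two algebraic branches. We then determine its possible zeros and poles, and remove them by flips.

\subsection{The number of configurations with a given pose}

\begin{lemma}\label{lem:degree}
We have $\dim W=n$, and $\varphi:T\to W$ has degree at most two. If $n=5$ and the degree is two, the birational involution that exchanges the two preimages exchanges the divisors $z_3=0$ and $z_3=\infty$.
\end{lemma}

\begin{proof}
Appending skew links does not decrease the size of the generic fibre, so we may assume $n=5$. Write
\[
\varphi=Z_1MZ_5,\qquad M=PZ_3S,\qquad P=A_1Z_2A_2,\qquad S=A_3Z_4A_4 .
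\]
For $\rho=\pm$, let $\nu_\rho$ be the valuation of $\C(z)$ that belongs to the divisor $z_3^\rho=\infty$. We use the language of limits for valuations: a function is bounded if its value is non-negative, and its limit is then its residue. Valuations are extended to the square roots where necessary.

\emph{Step 1: the two divisors.} The following functions belong to $\C(W)$, and their limits at $\nu_\rho$ are
\begin{equation}
\delta\varphi_{\sigma\tau}\to p_\sigma(z_2)+q_\tau(z_4)+\tfrac12\ii\rho d_3,\qquad
\frac{\varphi^\pp_{++}}{\varphi^\pp_{-+}}\to z_1\frac{P^\pp_{+\rho}}{P^\pp_{-\rho}},\qquad
\frac{\varphi^\pp_{++}}{\varphi^\pp_{+-}}\to z_5\frac{S^\pp_{\rho+}}{S^\pp_{\rho-}} .
\label{eq:limits}
\end{equation}
Here $p_\sigma=\delta P_{\sigma\rho}$ and $q_\tau=\delta S_{\rho\tau}$ are rational functions of degree at most one. They are well defined because no two consecutive links are parallel. We claim that $p_+-p_-$ is not constant.
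\begin{itemize}
\item Suppose that links 1 and 2 are not parallel. By~\eqref{eq:delta}, $p_\sigma$ is constant if $\ii d_2=\sigma b_1+\rho b_2$, and otherwise has a pole at the zero of $P^\pp_{\sigma\rho}$. These two zeros differ because $P$ is invertible. Both $p_\sigma$ are constant only if $d_2=b_1=b_2=0$, which makes three axes concurrent.
\item If link 1 is parallel, then $p_\sigma=\mathrm{const}+c_\sigma z_2^{-\sigma}$ with $c_\sigma\neq0$.
\item If link 2 is parallel, then $p_\sigma=\mathrm{const}+c_\sigma z_2^{-\rho}$, and $c_+\neq c_-$ because $A_1$ is invertible.
\end{itemize}
This proves the claim. Likewise, $q_+-q_-$ is not constant. In particular, the maps $p=(p_+,p_-)$ and $q=(q_+,q_-)$ are injective.

It follows that $(z_2,z_4)\mapsto(p_\sigma+q_\tau)_{\sigma,\tau}$ is generically injective. Indeed, a second local branch $(z_2',z_4')$ would satisfy $p(z_2')=p(z_2)+(c,c)$ and $q(z_4')=q(z_4)-(c,c)$ with $c\neq0$. By the claim, $z_2'$ depends only on $z_2$ and $z_4'$ only on $z_4$, so $c$ is constant. The irreducible curve traced by $p$ would be invariant under translation by $(c,c)$. It would thus be a line on which $p_+-p_-$ is constant, a contradiction.

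The limits~\eqref{eq:limits} therefore generate the residue field $\C(z_1,z_2,z_4,z_5)$ of $\nu_\rho$. In addition, the functions $\varphi^\pp_{\sigma\tau}\varphi^\pp_{-\sigma,-\tau}\in\C(W)$ have simple poles at $\nu_\rho$. Hence $\dim W=5$, and $\nu_\rho$ has ramification index and residue degree one over $\C(W)$.

The degree of a finite separable extension is the sum of the products of these two numbers over all extensions of a discrete valuation~\cite[Ch.~I, \S4]{serre}. In a Galois extension, the Galois group permutes these extensions transitively. It thus remains to show that a valuation $\nu$ of $\C(z)$ that agrees with $\nu_+$ on $\C(W)$ is $\nu_+$ or $\nu_-$.

\emph{Step 2: $z_2$ and $z_4$ have finite non-zero limits at $\nu$.} From Step~1 we know the following at $\nu$. All $\delta M_{\sigma\tau}=\delta\varphi_{\sigma\tau}$ are bounded, and $M^\pp_{\sigma\tau}M^\pp_{-\sigma,-\tau}\to\infty$. For any $\sigma,\tau$, the limits of
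\begin{equation}
\delta M_{+\tau}-\delta M_{-\tau},\qquad \delta M_{\sigma+}-\delta M_{\sigma-},\qquad \varphi^\pp_{++}/\varphi^\pp_{-+},\qquad \varphi^\pp_{++}/\varphi^\pp_{+-}
\label{eq:four}
\end{equation}
are algebraically independent over $\C$.

Multiply $M$ by a scalar so that its primal part has a finite non-zero limit. Its dual part is then bounded, and the limit $\bar M$ has determinant zero. Write $M=A_1UA_4$ with $U=Z_2KZ_4$ and $K=A_2Z_3A_3$, and let $\bar U$ be the corresponding limit of $U$.

No row of $\bar U$ is zero. Otherwise some column $\tau$ of $\bar M$ would be an invertible multiple of a column of $A_1$. If link~1 is not parallel, the first limit in~\eqref{eq:four} would be constant. If it is parallel, some $\delta M_{\sigma\tau}$ would be unbounded. Symmetrically, no column of $\bar U$ is zero.

Suppose that $z_2^\sigma\to\infty$. Let $\bar Z_j$ be the non-zero limit of a suitable scalar multiple of $Z_j$. The product $\bar Z_2A_2\bar Z_3A_3\bar Z_4$ is a scalar multiple of $\bar U$ and has a zero row, so it is zero. If $z_3$ tended to $0$ or $\infty$, all entries of $A_2\bar Z_3A_3$ would be non-zero, since at most one of links 2 and 3 is parallel. The product could then not be zero. Thus $K$ has an invertible limit, and for some $\tau$ we have $z_4^\tau\to\infty$ and $K_{\sigma\tau}\to0$.

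The entries $K_{-\sigma,\tau}$ and $K_{\sigma,-\tau}$ then have invertible limits. Consequently $\bar U_{-\sigma,-\tau}=0$, and each of $\bar U_{-\sigma,\tau}$ and $\bar U_{\sigma,-\tau}$ is zero or invertible. As $\det\bar U=0$, one of them is zero. This gives a zero row or column, a contradiction. The argument for $z_4$ is symmetric.

\emph{Step 3: identification of $\nu$.} Since $M$ is unbounded, $y=z_3^{-\rho}\to0$ for some $\rho$. Then
\[
y^{1/2}M_{\sigma\tau}=(1+\tfrac12\ii\varepsilon\rho d_3)P_{\sigma\rho}S_{\rho\tau}+O(y).
\]
From $M^\pp_{\sigma\tau}M^\pp_{-\sigma,-\tau}\to\infty$ we get $y^{-1/2}M^\pp_{\sigma\tau}\to\infty$. So the error term, divided by the left-hand side, tends to zero. The functions~\eqref{eq:four} thus have the same limits at $\nu$ as the corresponding expressions in $z_1,z_2,z_4,z_5$ from~\eqref{eq:limits}. These four variables therefore have algebraically independent limits. Hence $\nu$ is trivial on $\C(z_1,z_2,z_4,z_5)$, and $\nu=\nu_\rho$.
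\end{proof}

\subsection{Zeros and poles of the joint variables}

\begin{lemma}\label{lem:entry}
Let $j<k$ and $K=A_jZ_{j+1}\cdots Z_{k-1}A_{k-1}$. If the primal and the dual part of $K_{\sigma\tau}$ both vanish on an irreducible hypersurface $H\subset T$, then $k=j+2$, hinge $j+1$ is a Bennett joint, and $\tau=-\sigma$.
\end{lemma}

\begin{proof}
The entries of $A_j$ are non-zero constants, so $k\geq j+2$. Then one of the links in $K$ is not parallel, and $K^\pp_{\sigma\tau}\not\equiv0$. Thus $H$ is a component of the zero set of $K^\pp_{\sigma\tau}$.

Suppose that a link $l$ in $K$ is parallel. Write $(Z_jKZ_k)_{\sigma\tau}=v\,Z_lA_lZ_{l+1}\,v'$ with a row $v$ and a column $v'$, whose primal parts vanish nowhere. The primal part of this entry, and hence $H$, is invariant under $(z_l,z_{l+1})\mapsto(tz_l,z_{l+1}/t)$. The coefficients of $t$ and $1/t$ in the dual part must vanish on $H$, which gives $(v_+v'_-)^\pp=(v_-v'_+)^\pp=0$. At each point of $H$, the primal parts of $v$ and $v'$ then have a single non-zero entry, in the same position. So $K^\pp_{\sigma\tau}\neq0$ there, a contradiction.

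Hence no link in $K$ is parallel. Up to a monomial factor, $K^\pp_{\sigma\tau}$ is a polynomial of degree one in each of $z_{j+1},\dots,z_{k-1}$. Its coefficients are indexed by signs $\rho_{j+1},\dots,\rho_{k-1}$ and are all non-zero. It is irreducible, because a factorisation would separate two adjacent variables $z_l,z_{l+1}$ and force $\det A_l^\pp=0$.

The dual part obeys the same degree bounds, so it is a constant multiple of the primal part. By~\eqref{eq:delta}, with $\rho_j=\sigma$ and $\rho_k=\tau$, the expression
\[
\ii\sum_{l=j+1}^{k-1}\rho_ld_l-\sum_{l=j}^{k-1}\rho_l\rho_{l+1}b_l
\]
does not depend on $\rho_{j+1},\dots,\rho_{k-1}$. If $k\geq j+3$, all these $b_l$ and $d_l$ vanish, and three consecutive axes are concurrent. So $k=j+2$, $d_{j+1}=0$ and $\sigma b_j+\tau b_{j+1}=0$. By regularity, the non-negative numbers $b_j$ and $b_{j+1}$ are not both zero. The claim follows.
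\end{proof}

Next, consider a meromorphic map to $T$ of generic rank $n$, near a generic point of a divisor $s=0$. In local coordinates $(s,y)\in\C\times\C^{n-1}$ it has the form
\[
z_j=s^{m_j}\zeta_j(s,y),\qquad m\in\mathbb Z^n,
\]
with holomorphic $\zeta_j$ that have no zeros. Suppose that $m\neq0$. After multiplying $s$ by a function without zeros, we have $\zeta_l=1$ for an index $l$ with $m_l\neq0$. Then
\begin{equation}
\Omega:=\frac{\dd z_1}{z_1}\wedge\dots\wedge\frac{\dd z_n}{z_n}=\pm m_l\det\Lambda\;\frac{\dd s}{s}\wedge\dd y,\qquad \Lambda=\Big(\frac{\partial\log\zeta_j}{\partial y}\Big)_{j\neq l}.
\label{eq:omega}
\end{equation}
Let $\ell\geq0$ be the order of $\det\Lambda$ in $s$. We write $\mathbf e_j$ for the unit vectors and $|m|=\sum_j|m_j|$.

\begin{lemma}\label{lem:poles}
Let $m\neq0$.
\begin{enumerate}
\item[(a)] If $\ell=0$, then $\varphi$ is unbounded as $s\to0$. If in addition $\varphi=O(s^{-1/2})$, then $|m|=1$.
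\item[(b)] If $\ell=1$ and $\varphi$ is bounded, there are a Bennett joint $j$ and a sign $\sigma$ such that $m=\sigma(\mathbf e_{j+1}-\mathbf e_{j-1})$ and $z_j+\kappa^\sigma$ has a simple zero at $s=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A monomial $\prod_jz_j^{\sigma_j/2}$ occurs in $\varphi$ unless the signs $\sigma_j$ change across two parallel links, in which case its coefficient contains $\varepsilon^2$. Let $-\lambda$ be the lowest order in $s$ of a monomial that occurs.

There are at most two parallel links, and they have no hinge in common. Call $m$ \emph{exceptional} if there are two, and $m$ has strictly opposite signs at the two ends of each. If $m$ is not exceptional, then $\lambda=|m|/2$. If it is, let $\mu\geq1$ be the least $|m_j|$ at these four hinges. Changing the sign at that hinge gives $\lambda\geq|m|/2-\mu\geq1$. In this case $\lambda=1$ is possible only if the four entries are $\pm1$ and any remaining entry is zero.

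Let $f$ be the primal or dual part of an entry of $\varphi$ that contains monomials of order $-\lambda$, and let $f_0$ be the sum of these terms. Then $f=s^{-\lambda}(f_0(\zeta(0,y))+O(s))$.

If $\ell=0$, the points $(t^{m_j}\zeta_j(0,y))_j$, $t\in\C^*$, fill an open set. So $f_0(\zeta(0,y))\not\equiv0$, and $f$ has a pole of order exactly $\lambda$. This proves (a).

In (b), $\Lambda(0,y)$ has corank one, so these points fill a piece of a hypersurface $H$. Since $f$ is bounded, $f_0$ vanishes on $H$. Up to a monomial factor, $f_0$ has degree at most one in each variable. It thus has no repeated factor, and $\dd f_0\neq0$ at generic points of $H$. Euler's relation $\sum_jm_jz_j\partial_jf_0=-\lambda f_0$ shows that $\partial_jf_0\neq0$ there for some $j\neq l$. Differentiating the bounded function $f$ with respect to $y$ gives
\[
\sum_{j\neq l}\big(s^\lambda z_j\partial_jf\big)\,\frac{\partial\log\zeta_j}{\partial y}=O(s^\lambda).
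\]
The coefficients of this combination of the rows of $\Lambda$ have finite limits, not all zero. Hence $\lambda\leq\ell=1$.

Suppose that $m$ is exceptional, with parallel links $j<k$. Up to invertible factors on both sides, the terms of order $-1$ in $\varphi$ are
\[
\varepsilon\big(c\,z_{j+1}^{\pm1}EK+c'z_k^{\pm1}KE'\big).
\]
Here $c,c'\neq0$, the matrices $E,E'$ are off-diagonal matrix units, and $K$ is the primal part of the product between $Z_{j+1}$ and $Z_k$. This expression must vanish on $H$. However, it vanishes only if an entry of $K$ is zero and, in addition, $z_{j+1}^{\pm1}/z_k^{\pm1}$ takes one particular value. No entry of $K$ vanishes identically, and $K$ involves neither $z_{j+1}$ nor $z_k$. The zero set thus has codimension at least two, a contradiction.

Therefore $|m|\leq2$. If only one $m_j$ were non-zero, $\varphi$ would be unbounded. So $m=-\sigma\mathbf e_{j'}-\tau\mathbf e_{k'}$ with $j'<k'$. Boundedness forces the entry $(\sigma,\tau)$ of the product between $Z_{j'}$ and $Z_{k'}$ to vanish on $H$. Lemma~\ref{lem:entry} and~\eqref{eq:K} give the stated form of $m$, and $z_j=-\kappa^\sigma$ at $s=0$. A multiple zero would make row $j$ of $\Lambda$ of size $O(s^2)$, contrary to $\ell=1$.
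\end{proof}

\subsection{Removing the poles by flips}

\begin{lemma}\label{lem:rational}
Theorem~\ref{th:chain} holds if $\psi$ is rational in $w$.
\end{lemma}

\begin{proof}
\emph{Step 1: the volume form is preserved up to a constant.} Let $\tilde\Omega=\bigwedge_k\dd w_k/w_k$, and consider the rational function $h=\psi^*\Omega/\tilde\Omega$ on $(\mathbb P^1)^n$. Call the divisors $w_k=0,\infty$ \emph{boundary} divisors and all others \emph{interior}.

On a boundary divisor, $\tilde\Omega$ has a simple pole, so $h$ has no pole by~\eqref{eq:omega}. On an interior divisor, $\varphi\circ\psi=\tilde\varphi$ is bounded. By Lemma~\ref{lem:poles}(a), $m=0$ or $\ell\geq1$, and again $h$ has no pole. Thus $h$ is a non-zero constant.

It follows that $m\neq0$ and $\ell=0$ on each boundary divisor. There $\tilde\varphi=O(s^{-1/2})$, so $|m|=1$. On each interior divisor with $m\neq0$ we have $\ell=1$, so Lemma~\ref{lem:poles}(b) applies. All of this also holds after any sequence of flips.

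\emph{Step 2: each axis $\tilde L_k$ is an axis of a twin.} Fix $k$, and let $D_j$ be the degree of $z_j$ as a rational function of $w_k$. Apply a sequence of flips that minimises $\sum_jD_j$. Give the other variables generic values on the unit circle.

Since $\psi$ preserves real configurations, $z_j(1/\bar w_k)=1/\overline{z_j(w_k)}$. Hence $m=\pm\mathbf e_l$ with the same $l$ at $w_k=0$ and at $w_k=\infty$. The points of the type in Lemma~\ref{lem:poles}(b) lie off the unit circle and come in pairs. Let $2E_j$ be the number of those that belong to hinge $j$, and put $E_j=0$ if $j$ is not a Bennett joint. Counting zeros and poles gives
\begin{equation}
D_j=\mathbf 1_{\{j=l\}}+E_{j-1}+E_{j+1}.
\label{eq:count}
\end{equation}

We claim that $2E_j\leq D_j$, and may assume $E_j>0$. If $\kappa=1$, all $2E_j$ points solve $z_j=-1$, which proves the claim. If $\kappa\neq1$, the function $r$ in~\eqref{eq:flip} has $2D_j$ zeros and poles in total. Under the flip at $j$, $2E_j$ of these cancel zeros and poles of $z_{j-1}$, and likewise of $z_{j+1}$. The new degrees of these two variables are at most $D_{j\pm1}+D_j-2E_j$, and the others are unchanged. Minimality gives the claim.

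Suppose that $\max_jE_j>0$, and let $j_1,\dots,j_2$ be a maximal run of indices that attain the maximum. Summing $2E_j\leq D_j$ over this run and using~\eqref{eq:count} yields
\[
2\leq(E_{j_1}-E_{j_1-1})+(E_{j_2}-E_{j_2+1})\leq1 .
\]
So all $E_j$ vanish. Then only $z_l$ depends on $w_k$, and it is proportional to $w_k^{\pm1}$. Turning hinge $k$ of the second chain thus has the same effect as turning hinge $l$ of the twin. Hence $\tilde L_k=L_l$.

\emph{Step 3: induction.} We view all axes from the first sensor. The joint screws of each chain are generically independent, so its axes are generically distinct.

Apply Step~2 with $k=1$. The axis $L_l=\tilde L_1$ is fixed, and hence invariant under rotation about $L_1$. So $l=1$. Thus $\tilde L_1=L_1$, and by independence of the screws, $z_2,\dots,z_n$ do not depend on $w_1$ for any twin. This also settles $n=1$.

Now apply Step~2 with $k=2$, and replace the first chain by the resulting twin. Then $l\neq1$, and $L_l=\tilde L_2$ keeps a constant dual angle with $L_1$. If $l\geq3$, the cosine of this dual angle is
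\[
\cos\hat\alpha_1\cos\hat\beta-\sin\hat\alpha_1\sin\hat\beta\cos(\theta_2+\hat c),
\]
where $\hat\beta$ is the dual angle between $L_2$ and $L_l$, and neither $\hat\beta$ nor $\hat c$ depends on $\theta_2$. It is constant only if $\sin\hat\alpha_1\sin\hat\beta=0$. As the lines are distinct, $L_1$, $L_2$ and $L_l$ are then parallel in all configurations. If $l>3$, turning hinge~3 shows that $L_3$ is parallel to them as well. This contradicts regularity, so $l=2$.

The line $\tilde L_2=L_2$ turns about $\tilde L_1=L_1$ with $\tilde\theta_1$ and with $\theta_1$, respectively. Hence $\theta_1=\pm\tilde\theta_1+\mathrm{const}$. We can now cancel the first hinge on both sides of $\tilde\varphi=\varphi\circ\psi$ and apply induction to hinges $2,\dots,n$. The flips of this shorter chain do not change $z_1$.
\end{proof}

The following lemma completes the proof of Theorem~\ref{th:chain}.

\begin{lemma}
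The map $\psi$ in Theorem~\ref{th:chain} is rational in $w$.
\end{lemma}

\begin{proof}
This is clear if $\varphi$ has degree one. Otherwise the degree is two. Let $\iota$ be the birational involution with $\varphi\circ\iota=\varphi$. Being unique, it commutes with conjugation and preserves real configurations.

\emph{Step 1: the involution.} Append skew links, for this paragraph only, so that $n=5$. By Lemma~\ref{lem:rational} applied to $\iota$, there are flips such that $\Phi\circ\iota$ has the form $z_l\mapsto c_lz_l^{\epsilon_l}$ with $\epsilon_l=\pm1$. The chain and its twin then have the same axes, with relative orientations $\epsilon_l$. Flips preserve the oriented end axes, so $\epsilon_1=\epsilon_5=1$. They also preserve the divisor $z_3=\infty$, so $\epsilon_3=-1$ by Lemma~\ref{lem:degree}. Let $j+1,\dots,k$ be a maximal run of hinges with $\epsilon_l=-1$. Both chains obey~\eqref{eq:normal}, so links $j$ and $k$ are Cardan links. The offsets $d_{j+1},\dots,d_k$ are equal for both chains but are measured in opposite directions, so they vanish. Regularity gives $k\geq j+2$.

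The two Cardan links belong to the original chain. Up to sign,
\[
A(\tfrac\pi2)A(\pi)=Z(-1)A(\tfrac\pi2)Z(-1),\qquad A(\pi)Z(z)=Z(1/z)A(\pi),
\]
and $A(\pi)$ commutes with every $A_l$. Insert $A(\pi)^2=-I$ after link $j$ and move one factor to link $k$. This gives a non-trivial substitution that preserves the pose, which must be $\iota$:
\begin{equation}
z_l\mapsto-z_l\ \ (l=j,k+1),\qquad z_l\mapsto-1/z_l\ \ (l=j+1,k),\qquad z_l\mapsto1/z_l\ \ (j+1<l<k).
\label{eq:cardan}
\end{equation}
The other variables are fixed.

\emph{Step 2: there is no branching.} Suppose that $\psi$ is not rational. Then it is defined on a double cover of $(\mathbb P^1)^n$ with branches $\psi$ and $\iota\circ\psi$, and this cover is branched along some divisor. Near a generic point of a branch divisor, take coordinates $(s^2,y)$, so that $\psi(-s,y)=\iota(\psi(s,y))$.

By~\eqref{eq:cardan}, $m_j$ is odd. For $j<l\leq k$ we have $m_l=0$ and $z_l(0,y)^2=\pm1$. These $k-j$ rows of $\Lambda$ vanish at $s=0$, so $\ell\geq k-j\geq2$. The function $h=\psi^*\Omega/\tilde\Omega$ has order $\ell-2$ in $s$ on an interior branch divisor, and order $\ell$ on a boundary one. On the other divisors it has no pole, as in Lemma~\ref{lem:rational}. Since $\iota^*\Omega=\pm\Omega$, the function $h^2$ is rational, and hence a non-zero constant. So all branch divisors are interior, and $k=j+2$.

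There are at most four links, and links $j$ and $j+2$ are intersecting. Thus no two consecutive links are skew, and there is no Bennett joint. By Lemma~\ref{lem:poles}, $m=0$ on all unbranched interior divisors and $|m|=1$ on the boundary.

Consider the two functions $z_l-1/z_l$ for $l=j+1,j+2$. They are invariant under $\iota$, and hence rational in $w$. They have no interior poles and are purely imaginary for real $w$. Restrict them to a coordinate line that crosses the branch divisor, the other coordinates having generic values on the unit circle. At most one of them has a pole at $0$. By reflection in the unit circle, the other has no pole at $\infty$ either, so it is constant on the line. At the branch point $z_l^2=-1$, so this constant is $\pm2\ii$. As the line is generic, $z_l$ is constant. This contradicts the assumption on the Jacobian of $\psi$.
\end{proof}

\section{Examples}
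\subsection{A triple hinge that no motion identifies}
Consider three hinges with IMUs on the two end segments. Let $d_2=0$, $(a_1,\alpha_1)=(10\,\mathrm{cm},30^\circ)$ and $(a_2,\alpha_2)=(20\,\mathrm{cm},90^\circ)$. Both ratios in~\eqref{eq:bennett} equal $20\,\mathrm{cm}$, and $\kappa=\tan15^\circ$.

Let the middle hinge turn from $0^\circ$ to $90^\circ$ while the outer hinges are at rest. Then $r$ moves from $1$ to $e^{-\ii\pi/3}$. The twin produces the same data while its outer hinges turn by $+60^\circ$ and $-60^\circ$. Further excitation cannot remove this second explanation, and by Theorem~\ref{th:main} a generic motion admits no third one. Knowing which of the two links is longer resolves the ambiguity.

In a regular section with five hinges, the flips produce at most $4!=24$ geometries. This number is attained when all three interior hinges are Bennett joints and the four twist angles differ.

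\subsection{The number of sensors on a serial chain}
Consider a serial chain with $n$ hinges in which consecutive axes are distinct, no three consecutive axes are concurrent or parallel, and no hinge is a Bennett joint. Universal joints and pairs of parallel axes are allowed. By Theorem~\ref{th:main}, IMUs on both ends and on every fifth segment make it observable under generic motion without any calibration. This uses $\lceil n/5\rceil+1$ sensors. With fewer, either an end segment has no sensor, or some section has at least six hinges and Theorem~\ref{th:main}(c) applies.

\subsection{Spherical joints}
A spherical joint has no distinguished axes, in agreement with Theorem~\ref{th:main}(c). The proof of Proposition~\ref{prop:pose} nevertheless applies if the joint is counted as three hinges and parametrised by a rotation matrix. For two IMUs connected by a spherical joint, the setting of~\cite{kok22}, a generic motion thus determines the relative pose, the biases and the pose variety. The latter determines both sensor-to-joint vectors, since the joint centre is the only point that is fixed in both sensor frames.

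\section{Conclusion}
We have characterised which tree-shaped hinge mechanisms satisfying Assumption~\ref{as} can be reconstructed from the sparse, biased, magnetometer-free inertial data of a short generic motion. Every section must be regular, and no section may contain a Bennett joint between links with different twist angles. If only the second condition fails, the explanations are exactly the twins.

These results concern uniqueness for noise-free data and rigid attachment. We have shown that the excitation polynomial $o$ exists but have not computed it, and we have not proposed an estimator. An explicit excitation measure and error bounds in terms of the distance from the conditions~\eqref{eq:bennett} are natural next steps.

\begin{thebibliography}{99}\small
\bibitem{kok22} M. Kok, K. Eckhoff, I. Weygers and T. Seel. Observability of the relative motion from inertial data in kinematic chains. \emph{Control Engineering Practice} 125, 105206, 2022.
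\bibitem{ring} S. Bachhuber, I. Weygers, D. Lehmann, M. Dombrowski and T. Seel. Recurrent Inertial Graph-Based Estimator (RING): a single pluripotent inertial motion tracking solution. \emph{Transactions on Machine Learning Research}, 2024.
\bibitem{four} S. Bachhuber, I. Weygers and T. Seel. Dispelling four challenges in inertial motion tracking with one Recurrent Inertial Graph-based Estimator (RING). arXiv:2409.02502, 2024.
\bibitem{li26} R. Li, H. Osman, A. Seth and M. Kok. Calibration-free IMU-based relative orientation estimation under dynamic human motion. arXiv:2610.31156, 2026.
\bibitem{seel12} T. Seel, T. Schauer and J. Raisch. Joint axis and position estimation from inertial measurement data by exploiting kinematic constraints. \emph{IEEE International Conference on Control Applications}, 2012.
\bibitem{laidig22} D. Laidig, I. Weygers and T. Seel. Self-calibrating magnetometer-free inertial motion tracking of 2-DoF joints. \emph{Sensors} 22, 2022.
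\bibitem{nowka} D. Nowka, M. Kok and T. Seel. On motions that allow for identification of hinge joint axes from kinematic constraints and 6D IMU data. \emph{European Control Conference}, 2019.
\bibitem{review} M. Kok, I. Weygers, H. Osman, D. Weber, R. Li, T. Seel and A. Seth. Inertial human motion capture: from biomechanics to recent sensor fusion methods and back. arXiv:2607.16000, 2026.
\bibitem{eckhoff} K. Eckhoff, M. Kok, S. Lucia and T. Seel. Sparse magnetometer-free inertial motion tracking -- a condition for observability in double hinge joint systems. \emph{IFAC World Congress}, 2020. arXiv:2002.00902.
\bibitem{rnno} S. Bachhuber, D. Weber, I. Weygers and T. Seel. RNN-based observability analysis for magnetometer-free sparse inertial motion tracking. \emph{International Conference on Information Fusion}, 2022.
\bibitem{bennett} G. T. Bennett. A new mechanism. \emph{Engineering} 76, 777--778, 1903.
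\bibitem{kempe} Z. Li, J. Schicho and H.-P. Schr\"ocker. Kempe's universality theorem for rational space curves. \emph{Foundations of Computational Mathematics} 18, 2018.
\bibitem{rad} T.-D. Rad and H.-P. Schr\"ocker. The kinematic image of 2R dyads and exact synthesis of 5R linkages. arXiv:1503.04566, 2015.
\bibitem{mair} A. Mair, Z. Li, H.-P. Schr\"ocker and J. Siegele. Characterization and kinematic equivalence of Bennett 5-spaces. arXiv:2611.35744, 2026.
\bibitem{gls} T. Duarte Guerreiro, Z. Li and J. Schicho. Classification of higher mobility closed-loop linkages. \emph{Annali di Matematica Pura ed Applicata} 202, 2023.
\bibitem{bonds} G. Heged\"us, J. Schicho and H.-P. Schr\"ocker. The theory of bonds: a new method for the analysis of linkages. \emph{Mechanism and Machine Theory} 70, 2013.
\bibitem{quad} Z. Li and J. Schicho. A technique for deriving equational conditions on the Denavit--Hartenberg parameters of 6R linkages that are necessary for movability. \emph{Mechanism and Machine Theory} 94, 2015.
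\bibitem{ghk} M. Gross, P. Hacking and S. Keel. Birational geometry of cluster algebras. \emph{Algebraic Geometry} 2, 2015.
\bibitem{sussmann} H. J. Sussmann. Single-input observability of continuous-time systems. \emph{Mathematical Systems Theory} 12, 371--393, 1979.
\bibitem{heintz} J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoretical Computer Science} 24, 239--277, 1983.
\bibitem{serre} J.-P. Serre. \emph{Local Fields}. Springer, 1979.
\end{thebibliography}

\end{document}
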